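# Tight approximation bounds for vehicle routing with correlated metric travel times

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the capacitated vehicle routing problem with stochastic and correlated travel times, in which a fixed fleet minimizes a weighted sum of expected time and dispersion. We determine its approximability in terms of the capacity $Q$, up to constant factors. We assume unit demands, fixed positive weights, and symmetric travel times that satisfy the triangle inequality in every realization. When dispersion is the square root of the sum of the route variances, we give a randomized polynomial-time $O(\log Q)$-approximation under arbitrary correlations. When it is the sum itself and the covariance is generated by metric factors, the ratio is $O(\log^2 Q)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios are best possible for every sufficiently large fixed bound on $Q$, even if the rank of the covariance matrix is bounded in terms of $Q$. The algorithm designs an electrical network by convex programming and rounds it with random walks.

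**Keywords:** Correlation, mean-variance optimization, vehicle routing, approximation algorithms, effective resistance, hardness of approximation

## 1 Introduction

A single incident can delay many roads at once, so the reliability of a route depends on the correlations between its travel times. Rostami et al. (2018, 2021) model this in the capacitated vehicle routing problem with stochastic and correlated travel times (CVRP-SCT). Their 2018 paper keeps a few principal components of the covariance matrix and solves the resulting NP-hard model exactly. Its error bound grows with the first discarded eigenvalue. This leaves open what can be guaranteed in polynomial time, and whether correlation makes routing harder to approximate.

Let $V=\{0,1,\dots,n\}$, $n\ge2$, where $0$ is the depot and the other vertices are customers with positive integer demands $b_v$. Let $E$ be the set of unordered pairs. A feasible solution consists of $K$ routes, possibly empty, that start and end at the depot, carry at most $Q$ units each, and together visit every customer once. Let $x^k$ be the vector of edge multiplicities of route $k$. The random travel-time vector $t$ has mean $\mu$ and covariance $\mathcal C$, both rational. For a matrix $S$, put

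$$M(x)=\sum_k\mu^Tx^k,\qquad R_S(x)=\sum_k(x^k)^TSx^k .$$

For $0<\alpha<1$ and $q\in\{1,2\}$, we consider

$$\mathrm P_q:\qquad \min\ (1-\alpha)M(x)+\alpha R_{\mathcal C}(x)^{1/q}\quad\text{over feasible }x .$$

Problem $\mathrm P_1$ is the CVRP-SCT with symmetric times. Problem $\mathrm P_2$ is the square-root version of the same parametric model.

A *metric* is a vector $d\in\mathbb R_+^E$ satisfying the triangle inequality; zero distances are allowed. We call $S$ a *metric matrix* if $S=\int dd^T\,\mathrm d\pi(d)$ for some measure $\pi$ on metrics. We use two assumptions.

- **(A)** Every realization of $t$ is a metric. The joint distribution is otherwise arbitrary. Then $\mu$ is a metric and $\mathcal C+\mu\mu^T$ is a metric matrix.
- **(B)** In addition to (A), $\mathcal C$ is itself a metric matrix.

Assumption (A) holds when vehicles take the currently fastest path between stops in an undirected road network. Assumption (B) holds when $t=d_0+\sum_j\xi_jd_j$ with metrics $d_j$ and nonnegative uncorrelated factors $\xi_j$. Examples of such factors are a general slowdown, a delay for crossing a cordon, and a service delay shared by a group of customers.

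Assumption (A) alone is not enough for $\mathrm P_1$. Take one vehicle and a graph on $V$. Give its edges time $\Theta$, and give all other pairs independent times uniform on $\{\Theta,2\Theta\}$. For large $\Theta$, any polynomial approximation ratio would decide Hamiltonicity.

### 1.1 Relationship to other work

For deterministic metrics and unit demands, tour partitioning gives a constant ratio (Haimovich and Rinnooy Kan 1985). We know of no earlier polylogarithmic guarantee, or tight lower bound, for the CVRP-SCT.

The closest results concern a single path or tour with nonnegative vector costs. Makarychev et al. (2024) give polylogarithmic approximations for $\ell_p$-shortest path and $\ell_p$-group ATSP, in quasi-polynomial time on general graphs. Carlson et al. (2025) prove nearly matching hardness for the path problem. Those models do not assume the triangle inequality, under which the path problem is trivial. They also do not divide customers among vehicles, which is the main difficulty here.

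Our algorithm uses the convexity of effective resistance (Ghosh et al. 2008), swap rounding (Chekuri et al. 2010), Wilson's (1996) algorithm, and a finite version of random interlacements (Sznitman 2010). One step reproves the capacitary inequality of Maz'ya (2011). The lower bound uses the set system of Lund and Yannakakis (1994) and an abelian covering similar to that of Arzhantseva et al. (2012).

### 1.2 Scientific contributions

Let $s=\min\{n,Q\}$ and $D=\lfloor\log_2s\rfloor+1$.

- For metric $\mu$ and any metric matrix $S$, we approximate the whole trade-off between $M$ and $R_S$. We lose a factor $O(1)$ in $M$ and $O(D^2)$ in $R_S$. The routes are feasible for unit demands; in general, loads exceed $Q$ by less than the largest demand (Theorem 1).
- For unit demands, this gives ratio $O(D^2)$ for $\mathrm P_1$ under (B), and $O(D/(1-\alpha))$ for $\mathrm P_2$ under (A). No condition on the spectrum is needed (Corollary 1).
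- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both ratios have the optimal dependence on the capacity (Theorem 2). In particular, for every constant there is a fixed number of principal components for which that ratio is unattainable.

### 1.3 Organization of the paper

Section 2 develops the relaxation and its rounding. Section 3 turns the output into routes. Section 4 proves the lower bound, and Section 5 concludes. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 An electrical relaxation and its rounding

Consider a connected network on $V$ with conductances $w$, possibly with parallel edges. Let $G$ be the inverse of its Laplacian with the depot row and column removed. Vectors are indexed by customers and extended by zero at the depot. Write $\|f\|^2=f^TGf$. Random walks choose edges in proportion to conductance and stop at the depot. We use four standard facts (see Lyons and Peres 2016).

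1. We have $0\le G(u,v)\le G(v,v)$, and $G(v,v)$ is the effective resistance between $v$ and $0$. Thus $\|\cdot\|$ is monotone on nonnegative vectors. Increasing conductances decreases $G$ in the semidefinite order. Thomson's principle gives $\|\sum_{uv}\theta_{uv}(\mathbf 1_u-\mathbf 1_v)\|^2\le\sum_{uv}\theta_{uv}^2/w_{uv}$.
2. A walk from $u$ leaves $v$ along a given edge $e$ an expected $G(u,v)w_e$ times.
3. For a set $A$ of customers, the vector of probabilities of hitting $A$ is $G\eta_A$, where $\eta_A\ge0$ is supported on $A$. The total mass $\operatorname{cap}(A)$ of $\eta_A$ is monotone and subadditive, and $\operatorname{cap}(\{v\})=1/G(v,v)$.
4. The *excursion measure* $\nu$ starts a walk along each depot edge $e$ with weight $w_e$ and runs it until it returns. Under $\nu$, each edge $e$ is traversed $w_e$ times in each direction, and the first point hit in $A$ has measure $\eta_A$.

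The last two facts and the Markov property give

$$\nu(\text{hit }A\text{ and }A')\le2\,\eta_A^TG\eta_{A'}.\tag{1}$$

### 2.1 A relaxation

Fix a metric $\mu$, a metric matrix $S=\int dd^T\mathrm d\pi$, and a budget $B$. Let $R^*$ be the minimum of $R_S(x)$ over feasible $x$ with $M(x)\le B$, and assume that such an $x$ exists.

For conductances $c\in\mathbb R^E_+$ and a metric $d$, put $f_v=\sum_{e\in\delta(v)}c_ed_e$, where $\delta(v)$ is the set of edges at $v$. Let $G_c$ and $\|\cdot\|_c$ refer to the network $c$, and define

$$\Phi(c)=\int\Big(\|f\|_c^2+D^2\sum_ec_ed_e^2\Big)\mathrm d\pi
=\sum_{u,v}G_c(u,v)\sum_{e\in\delta(u),\,e'\in\delta(v)}c_ec_{e'}S_{ee'}+D^2\sum_ec_eS_{ee}.$$

The second expression shows that $\pi$ need not be known. The first shows that $\Phi$ is convex, because $(f,\mathcal L)\mapsto f^T\mathcal L^{-1}f$ is jointly convex. Consider the convex program

$$\begin{aligned}\min\quad&\Phi(c)\\
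\text{s.t.}\quad&y\le c,\quad y\text{ in the spanning tree polytope of }(V,E),\\
&c(\delta(0))\le2K,\quad \mu^Tc\le2B,\\
&c(\delta(v))\le3,\quad G_c(v,v)\le D^2\qquad(v\ne0).\end{aligned}\tag{2}$$

**Proposition 1** *Program (2) is feasible and has value at most $18D^2R^*$.*

**Proof.** Take a solution attaining $R^*$. For each route $(v_0=0,v_1,\dots,v_m,0)$, where $m\le s$, put the edges $v_{i-1}v_i$ in $y$. Obtain $c$ from $y$ by adding conductance $1/D$ between $v_i$ and $v_{i-2^j}$ for each $i\ge1$, where $2^j$ is the largest power of two dividing $i$.

There are at most $D$ values of $j$, and within a route each vertex meets at most $D$ added edges. This gives the degree bounds. Each customer reaches the depot through at most $D$ added edges, so $G_c(v,v)\le D^2$.

For fixed $j$, the added edges span edge-disjoint stretches of the route. Hence, for any metric $d$, a route of length $z$ contributes at most $2z$ to $c^Td$ and at most $2z^2$ to $\sum_ec_ed_e^2$. Since $G_c$ vanishes between different routes, it contributes at most $D^2(4z)^2$ to $\|f\|_c^2$. Apply the first bound to $\mu$ and integrate the others. □

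On the polytope given by the linear constraints, convexity and $c\ge y$ imply $G_c(v,v)\le n$. The ellipsoid method (Grötschel et al. 1988) therefore finds, in polynomial time, a point of this polytope with $G_c(v,v)\le2D^2$ and exponentially small error in the objective. We take the error far below the least possible positive value of $R_S$, so it can be ignored even when $R^*=0$. Fix such a point $(y,c)$.

**Proposition 2** *One can sample in polynomial time a spanning tree $H$ in which customers have degree at most $3$ and the depot has expected degree at most $2K$, with the following property. For every metric $d$, the vector $g_v=\sum_{e\in H\cap\delta(v)}d_e$ satisfies*

$$\mathbb E\sum_vg_v=O(c^Td),\qquad \mathbb E\|g\|^2=O\Big(\|f\|_c^2+D^2\sum_ec_ed_e^2\Big).$$

*The norm of $g$ is taken in any network obtained from $c$ by adding the edges of $H$ with conductances at least $1$. These conductances may depend on $H$.*

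**Proof.** Swap rounding (Chekuri et al. 2010) gives a spanning tree $T$ with $\Pr(e\in T)=y_e$ and $\Pr(e,e'\in T)\le y_ey_{e'}$ for $e\ne e'$. Root it at the depot. Let $p_v$ be the $d$-length of the edge from $v$ to its parent, with $p_0=0$. Bounding $p_v$ by the length of all edges of $T$ at $v$ gives

$$\mathbb E\|p\|_c^2\le\|f\|_c^2+8D^2\sum_ec_ed_e^2 .$$

For each customer $u$ with children $v_1,\dots,v_k$, replace the edges to these children by the path $u,v_1,\dots,v_k$. The resulting tree $H$ has the required degrees. By the triangle inequality, $g_v\le2p_v+\sum_{u:uv\in H}p_u$. Thus $\sum_vg_v\le5\sum_vp_v$ and

$$g\le5p+\sum_{uv\in H}(p_u-p_v)(\mathbf 1_v-\mathbf 1_u).$$

Fact 1 gives $\|g\|\le5\|p\|_c+(3\sum_vp_v^2)^{1/2}$. Square and take expectations. □

### 2.2 Balancing the network

Excursions visit a customer $v$ at rate $1/G(v,v)$, which may be too small. Lowering the resistances of $H$ raises this rate, but may let too many excursions use the same edge. The next proposition controls both effects.

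**Proposition 3** *One can compute in polynomial time resistances $r_e\in[1/n,1]$ for $e\in H$, equal to $1$ on depot edges, such that the network formed by $c$ and $H$ satisfies $1/6\le G(v,v)\le5$ for every customer $v$.*

**Proof.** View each $e\in H$ as a wire of length $r_e$. Let $m_e(r)$ be the largest effective resistance between the depot and a point of this wire. It is the maximum of an explicit quadratic on an interval, and it is monotone in $r$.

We first prove a comparison. Suppose that $r'\le r$, with strict inequality exactly on a nonempty set $F$. Then, for $e\notin F$,

$$m_e(r)-m_e(r')\le\max_{e'\in F}\big(m_{e'}(r)-m_{e'}(r')\big).\tag{3}$$

Obtain the new network by short-circuiting a subinterval of each $e'\in F$, placed so that it collapses to a point attaining $m_{e'}(r')$. Let $Z$ be the set of endpoints of these subintervals. Subdivide wires as needed, and let $G,G'$ be the two inverse Laplacians. For $z\in Z$, the difference $(G-G')(z,z)$ is at most the right side of (3).

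Let $o$ attain $m_e(r)$, and let $\kappa$ be the subprobability distribution of the first point of $Z$ hit from $o$. The two walks from $o$ agree until they hit $Z$, so

$$(G-G')(o,o)=\sum_{z,z'\in Z}\kappa_z\kappa_{z'}(G-G')(z,z').$$

Since $G-G'$ is positive semidefinite, this is at most $\max_{z\in Z}(G-G')(z,z)$. Inequality (3) follows.

Now start with $r\equiv1$. Among the edges with $r_e>1/n$, select one with largest $m_e$. If $m_e>4$, decrease $r_e$ by $1/n$ and repeat; otherwise stop. There are at most $n^2$ steps. Depot edges have $m_e\le1$ and are never shortened.

At termination, follow $H$ from any customer $v$ toward the depot. After total resistance at most $1$, we reach an edge with $r_e>1/n$, and that edge has $m_e\le4$. Hence $G(v,v)\le5$.

List the shortened edges as $e_1,e_2,\dots$ in reverse order of their last shortening. We show by induction that the final value of $m_{e_k}$ is at least $4-k/n$. Let $a>4$ be its value just before its last shortening. Removing resistance $1/n$ lowers any effective resistance by at most $1/n$, so its value just afterward is at least $a-1/n$. This settles $k=1$.

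For $k>1$, only $e_1,\dots,e_{k-1}$ change later. By the selection rule their values are at most $a$ at that moment, and by induction they end at $4-(k-1)/n$ or more. By (3), $m_{e_k}$ subsequently falls by at most $a-4+(k-1)/n$. This completes the induction.

Every shortened edge thus has $m_e\ge3$, so its endpoints have $G(v,v)\ge2$. Every other customer has total conductance at most $6$, and hence $G(v,v)\ge1/6$. □

From now on, $w$, $G$ and $\|\cdot\|$ refer to this balanced network. We treat $c$-edges and $H$-edges as distinct, even when they are parallel.

### 2.3 A rounding procedure

Sample a Poisson process of excursions with intensity $\nu$. Let $I$ consist of the depot and all visited customers. Connect the other customers by Wilson's algorithm rooted at $I$: repeatedly run a walk from an unconnected customer until it meets the current forest, and add its loop erasure. The law of the forest does not depend on the order of the starting points (Wilson 1996).

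Assign each tree rooted at a customer to one excursion through its root. A *cluster* is either the edge set of an excursion together with its assigned trees, or a forest edge at the depot together with the subtree below it. Clusters are connected, contain the depot, and cover $V$. The expected running time is polynomial, since the total conductance is $O(n^2)$ and $G\le5$.

For the analysis, take independent walks $X,X'$ from customers $u,u'$ and stop them at $I$. Let $P(u,u')$ be the probability that they share a customer, or end at customers lying on a common excursion. Set $P=0$ if either starting point is the depot.

**Proposition 4** *For every vector $a\ge0$, $\ \sum_{u,u'}a_ua_{u'}P(u,u')=O(\|a\|^2)$.*

**Proof.** Continue both walks to the depot, so that they are independent of the excursions. For $k\ge1$, let $A_k$ be the set of customers visited by $X$ up to the first time this set has $\operatorname{cap}>k$. If that never happens, let it be the set of all customers visited. Then $\operatorname{cap}(A_k)\le k+6$. Define $A_k'$ in the same way.

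Suppose that $k\ge2$ is the least index for which $A_k$ contains all customers of the walk stopped at $I$. Then $\operatorname{cap}(A_{k-1})>k-1$ and $I$ misses $A_{k-1}$. Given the walks, this has probability at most $e^{1-k}$. So the stopped walks share a customer with probability at most

$$\sum_ke^{1-k}\,(G\,\mathbb E\eta_{A_k})(u').$$

For the second event, let $k$ be the larger of the two least indices. Some excursion hits both $A_k$ and $A_k'$. If $k\ge2$, the other excursions miss one of $A_{k-1},A'_{k-1}$, and the missed set has $\operatorname{cap}>k-1$. By the Mecke formula (Last and Penrose 2017), when we sum over the excursions of a Poisson process, the others may be treated as an independent copy of the process. With (1), the probability of the second event is therefore at most

$$4\sum_ke^{1-k}\,(\mathbb E\eta_{A_k})^TG\,(\mathbb E\eta_{A'_k}).$$

Put $F_k=\sum_ua_u\mathbb E_u\eta_{A_k}$. The sum in the statement is at most $\sum_ke^{1-k}(\|F_k\|\|a\|+4\|F_k\|^2)$. It suffices to prove that $\|F_k\|\le2(k+6)\|a\|$.

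Let $\varphi=GF_k$, $A(z)=\{\varphi>z\}$ and $\eta^*=\int_0^\infty\eta_{A(z)}\,\mathrm dz$. By Fact 3, $(G\eta^*)(u)$ is the expected maximum of $\varphi$ along the walk from $u$. Hence

$$\|F_k\|^2=F_k^T\varphi\le(k+6)\,a^TG\eta^*\le(k+6)\|a\|\|\eta^*\|.$$

The sets $A(z)$ are nested, so $\eta_{A(z)}^TG\eta_{A(z')}=\operatorname{cap}A(\max\{z,z'\})$. Therefore

$$\|\eta^*\|^2=2\int_0^\infty z\operatorname{cap}A(z)\,\mathrm dz\le2\,\varphi^T\eta^*\le2\|F_k\|\|\eta^*\|.$$

The last two displays give the required bound. □

**Proposition 5** *Given $H$, the expected number of clusters is at most $6w(\delta(0))$. For every metric $d$, the clusters $W$ satisfy*

$$\mathbb E\sum_Wd(W)=O\Big(\sum_v(f_v+g_v)\Big),\qquad
\mathbb E\sum_Wd(W)^2=O\Big(\|f\|^2+\|g\|^2+\sum_ec_ed_e^2\Big).$$

**Proof.** It suffices to bound four types of edges separately.

*$c$-edges of excursions.* Count every traversal. By Facts 2 and 4, the first moment is $2c^Td$ and the second is $2\sum_ec_ed_e^2+2\|f\|^2$.

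*$H$-edges of excursions.* Each is counted once per cluster, so their length is at most the sum of $g_v$ over the visited customers. The first moment is at most $6\sum_vg_v$. By (1), the second is at most $72\|g\|^2$.

*$H$-edges of the forest.* Charge each edge to its child endpoint $v$, at cost at most $g_v$. Start Wilson's algorithm at $v$ and then at $v'$. This shows that both lie outside $I$ and in the same cluster with probability at most $P(v,v')$. Proposition 4 applies.

*$c$-edges of the forest.* Consider a walk from $v$ stopped at any set containing the depot, and an edge $e$ directed from $v$ to $u$. Decomposing at the last visit to $v$ gives, for every path $\gamma$,

$$\Pr\nolimits_v(\text{loop erasure}=e\gamma)\le5w_e\Pr\nolimits_u(\text{loop erasure}=\gamma).\tag{4}$$

In particular, $e$ is the parent edge of $v$ with probability at most $5w_e$. This bounds the first moment. It also bounds the expected number of forest edges at the depot by $5w(\delta(0))$, while the expected number of excursions is $w(\delta(0))$.

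Now take directed $c$-edges $e=(v,u)$ and $e'=(v',u')$ with $v\ne v'$. Start Wilson's algorithm at $v$ and apply (4). If $v'$ is on the first branch, the walk from $u$ must traverse $e'$. Otherwise, continue at $v'$ and apply (4) again. To join the same cluster, the walk from $u'$ must hit $v$, or the event defining $P(u,u')$ must occur. Thus $e,e'$ are parent edges in the same cluster with probability at most

$$c_ec_{e'}\big(5G(u,v')+150G(u',v)+25P(u,u')\big).$$

Multiply by $d_ed_{e'}$ and sum. By Proposition 4 the result is $O(\|f\|^2)$. The diagonal terms add at most $10\sum_ec_ed_e^2$. □

## 3 Application to the CVRP-SCT

**Theorem 1** *Let $\mu$ be a rational metric and $S$ a rational metric matrix. Suppose that some feasible solution has $M\le B$, and let $R^*$ be the least value of $R_S$ among such solutions. A randomized algorithm computes in expected polynomial time $K$ routes that visit every customer once and have loads at most $Q+\max_vb_v-1$. With probability at least $1/2$, they satisfy*

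$$M(x)=O(B),\qquad R_S(x)=O(D^2R^*).$$

**Proof.** Run the procedures of Section 2. By Propositions 1, 2 and 5 and Markov's inequality, with probability at least $1/2$ there are $O(K)$ clusters, with

$$\sum_W\mu(W)=O(B),\qquad\int\sum_Wd(W)^2\,\mathrm d\pi=O(D^2R^*).\tag{5}$$

Assign each customer to one cluster containing it, and list the customers of each cluster in depth-first order. In every metric $d$, the tour from the depot through this list has length at most $2d(W)$. Cut the list into consecutive *pieces*, closing a piece as soon as its demand reaches $Q$. All pieces have demand below $2Q$. At most $K$ pieces reach demand $Q$, and each cluster leaves at most one other piece.

Let $z_d(\sigma)$ be the length of the tour from the depot through a piece $\sigma$. A leftover piece has $z_d(\sigma)\le2d(W)$. For the other pieces we use

$$z_d(\sigma)\le2d_{0v}+2d(\text{path through }\sigma)\qquad(v\in\sigma)$$

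and average over $v$ in proportion to demand. Let $\bar x$ attain $R^*$. For $j=1,2$, the triangle inequality gives $\sum_vb_vd_{0v}^{\,j}/Q\le\sum_k(d^T\bar x^k)^j$. Hence

$$\sum_\sigma z_d(\sigma)^j=O\Big(\sum_Wd(W)^j+\sum_k(d^T\bar x^k)^j\Big).\tag{6}$$

It remains to fit the pieces into $K$ vehicles. Add at most $K$ dummy pieces, each of demand at most $Q$, to bring the total demand to $KQ$. There are now $K'=O(K)$ pieces, of average demand $\bar b=KQ/K'$.

Order them so that the demand of the first $i$ pieces is always within $2Q$ of $i\bar b$. To do so, take a piece of demand at least $\bar b$ when the current deviation is nonpositive, and one of demand at most $\bar b$ otherwise. Write out the demand units in this order and divide them into $K$ windows of $Q$ units. Give each customer to the window containing its first unit, and visit the customers of each window in order. This gives the load bound.

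Each piece meets at most three windows, and each window meets at most $5K'/K+2=O(1)$ pieces. The $d$-length of a route is at most the sum of $z_d(\sigma)$ over the pieces it meets. The theorem follows from (5) and (6). □

**Corollary 1** *For unit demands, there are randomized polynomial-time algorithms with ratio*

1. *$O(D^2)$ for $\mathrm P_1$ under (B);*
2. *$O(D/(1-\alpha))$ for $\mathrm P_2$ under (A);*
3. *$O(D^2)$ for minimizing $\sum_k\mathbb E[(t^Tx^k)^2]$ under (A).*

**Proof.** Let $\bar x$ be optimal. Try $B=0$ and the polynomially many relevant powers of two, and keep the best output. One trial has $M(\bar x)\le B\le2M(\bar x)$. For the first claim take $S=\mathcal C$. For the others take $S=\mathcal C+\mu\mu^T$, and note that $R_{\mathcal C}\le R_S\le R_{\mathcal C}+M^2$. Repetition amplifies the success probability. □

## 4 A matching lower bound

**Theorem 2** *There is a constant $c_0>0$ with the following property. Fix $\alpha\in(0,1)$, $q\in\{1,2\}$ and a sufficiently large integer $Q_0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\mathrm P_q$ within $c_0(\log Q_0)^{2/q}$ on instances with unit demands and $Q\le Q_0$. This holds even if $t=\sum_j\xi_jd_j$, where the $d_j$ are metrics, the $\xi_j\ge0$ are independent, and the number of factors depends only on $Q_0$.*

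In our instances, a route that follows one of certain prescribed lines has constant variance. A hard covering problem forces any cheap solution of a negative instance to change lines often. We then show that frequent changes create variance $\Omega(\log^2Q)$. Auxiliary notation is local to this section.

### 4.1 The instances

Put $\lambda=\lfloor(\log_2Q_0)/42\rfloor$, $A=2^{10\lambda}$ and $L=2^{40\lambda}$.

**Label cover.** An instance is a bipartite graph with edge set $F$, disjoint label sets $\Sigma_1,\Sigma_2$ for its two sides, and a map $\phi_e:\Sigma_1\to\Sigma_2$ for each $e\in F$. Labels $a,b$ at the ends of $e$ satisfy it if $\phi_e(a)=b$. It is NP-hard to distinguish *positive* instances, where all edges can be satisfied, from *negative* ones, where at most a fraction $1/(20\lambda^2)$ can be. The label sets depend only on $\lambda$. Their total size and all degrees are at most $\Delta=\lambda^{O(1)}$. This follows from $O(\log\lambda)$ parallel repetitions (Raz 1998) of the 3SAT-5 game (Feige 1998).

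**A set system.** Fix a set $U$ of size $2^{2\lambda}$ and subsets $U_b$, $b\in\Sigma_2$, of size $|U|/2$. We require that every cover of $U$ by at most $\lambda$ of the sets $U_b$ and $U\setminus U_b$ uses both sets of some index $b$. To obtain them, give $2^{2\lambda-1}$ points independent fair membership bits, and add a mirror of each point with all bits reversed. The failure probability is at most $(2\Delta+1)^\lambda\exp(-2^{\lambda-1})<1$.

**Sites and lines.** We build three systems of points and lines. In each, a line is an ordered set of $L$ points and has a label as its *color*. Every point lies on exactly one line of each color.

1. Let $Y_0$ be a finite system whose point-line incidence graph has girth greater than $10L$. To obtain one, take the free product of one cyclic group of order $L$ for each label. It is residually finite (Gruenberg 1957), so it has a finite quotient in which no nonempty reduced word of at most $10L$ syllables is trivial. Use the cosets of the factors as lines. Call these lines *axes*, and let $\mathcal P$ be their set.
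2. Let $Y=Y_0\times\mathbb Z_{2L}^{\mathcal P}$. Each axis $p=(y_1,\dots,y_L)$ and each $z\in\mathbb Z_{2L}^{\mathcal P}$ give a line $((y_i,z+i\mathbf 1_p))_{i\le L}$.
3. The *sites* are the elements of $Y\times F$. For each $y\in Y$, label $a$, and label cover vertex $v$ on the side of $a$, choose an independent uniformly random ordering of the edges at $v$. For a line $\ell$ of $Y$ of color $a$ and $j\le\deg v$, the line $(\ell,v,j)$ consists of the sites $(y,e)$ with $y\in\ell$ and $e$ the $j$th edge in the ordering for $(y,a,v)$.

Let $N$ be the number of sites. Let $\Gamma$ be the graph joining consecutive sites on each line. Every line inherits an axis. The projections of the incidence graphs to that of $Y_0$ are covering maps, so they are injective on connected subgraphs with at most $4L+1$ nodes, and such subgraphs are acyclic. Consequently:

**(T)** Every connected subgraph of $\Gamma$ with at most $2L$ edges is a tree. Its edges on any one line form an interval, and the lines it uses have distinct axes.

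**Customers.** Place a copy of $U$ at every site. At a site $(y,e)$, the line of color $a\in\Sigma_1$ *owns* the customers $U_{\phi_e(a)}$, and the line of color $b\in\Sigma_2$ owns $U\setminus U_b$. Set $Q=L|U|/2\le Q_0$ and $K=2N/L$.

**Crossing metrics.** Make the following independent choices, denoted together by $\omega$. For each axis $p$, choose a *speed* $\beta_p$ that is $0$ with probability $1/2$ and standard normal otherwise. Choose $\zeta\in\mathbb Z_{2L}^{\mathcal P}$ and $h\in[0,L)$ uniformly. For a site $x$ over $(y_0,z)\in Y$, put

$$\psi(x)=\sum_p\beta_p\,[z_p+\zeta_p],$$

where $[\cdot]\in\{0,\dots,2L-1\}$ denotes the residue. Mark the edge from $x$ to its successor on a line of axis $p$ if the interval between $\psi(x)$ and $\psi(x)+\beta_p$ meets $h+L\mathbb Z$.

Give marked edges length $1+1/L$ and the other edges length $1/L$. For two customers, let $d_\omega$ be the shortest-path distance between their sites, truncated at $1$. Put the depot at distance $1$ from every customer. This is a metric.

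If two sites are $j$ edges apart, then $d_\omega\ge\min\{1,j/L\}$. If $j<L$, then (T) shows that only one path between them has fewer than $L$ edges. Hence $d_\omega=1$ whenever that path has a marked edge.

**Ownership metrics.** For a line $\ell$ of $Y$, let $Z_\ell$ consist of the customers at sites over $\ell$ that are not owned by the line over $\ell$ through their site. Put $d_\ell(i,j)=|\{i,j\}\cap Z_\ell|$ for $i\neq j$. Define

$$S=\mathbb E_\omega\big[d_\omega d_\omega^T\big]+\frac1{|U|^2\Delta L}\sum_\ell d_\ell d_\ell^T .$$

**Proposition 6** *A positive instance has a feasible solution with $R_S\le35K$.*

**Proof.** Fix a satisfying labeling. Use every line $(\ell,v,j)$ whose color is the label of $v$, and serve the customers it owns in order. These $K$ routes partition the customers into sets of size $Q$.

Along a line of axis $p$, the residue wraps around at most once, so almost surely at most $|\beta_p|+2$ edges are marked. The route has $d_\omega$-length at most $5+|\beta_p|$, whose second moment is below $34$. Its $d_\ell$-length is zero. Its $d_{\ell'}$-length is at most $|U|$ for each of the at most $\Delta L$ other lines $\ell'$ meeting $\ell$, and is zero for the rest. □

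### 4.2 Structure of a cheap solution

Divide every line of sites into *blocks* of $A$ consecutive sites. A family of blocks *covers* a site if every customer there is owned by the line of some selected block containing that site.

**Proposition 7** *For a negative instance, with probability at least $9/10$ over the orderings, every family of blocks of total size at most $\lambda N/20$ covers at most $N/2$ sites.*

**Proof.** A block is indexed by $(\ell,v,j)$ and its position, independently of the orderings. Fix a family. For $y\in Y$, let $\ell$ be the line of color $a$ through $y$. Let $p_y(v,a)$ be the fraction of indices $j$ for which the block of $(\ell,v,j)$ at $y$ is selected. At a site $(y,e)$, the colors are selected independently, with probabilities $p_y(v,a)$ for the ends $v$ of $e$.

At most $N/20$ sites lie in more than $\lambda$ selected blocks. At most $N/20$ sites $(y,e)$ have an end $v$ with $\sum_ap_y(v,a)>\lambda$. Any other covered site has a selected pair of colors satisfying $e$.

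For each $y$, label the vertices with $\sum_ap_y(v,a)\le\lambda$ independently, using label $a$ with probability at least $p_y(v,a)/\lambda$. At the remaining sites, the probability of a satisfying selected pair is at most $\lambda^2$ times the probability that this labeling satisfies $e$. These sites therefore contribute at most $N/20$ in expectation. The expected number of covered sites is at most $3N/20$.

Changing one ordering affects at most $\deg v$ sites, and the squares of these bounds sum to at most $\Delta^2N$. By the bounded differences inequality, more than $N/2$ sites are covered with probability at most $\exp(-2N/(9\Delta^2))$. There are at most $2^{\Delta N/A}$ families, so a union bound finishes the proof for large $\lambda$. □

Assume that the conclusion of Proposition 7 holds. Let $\varepsilon\le1/160$ be a small absolute constant, and suppose for a contradiction that a feasible solution satisfies

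$$R_S\le\varepsilon^2\lambda^2K.\tag{7}$$

A *step* is a pair of consecutive customers on a route. Greedily cut each route's customer sequence into maximal *segments* whose steps have total $\Gamma$-distance less than $L$. For every $\omega$, a route's $d_\omega$-length is at least its number of segments. By (7) and Cauchy–Schwarz, the total number of segments is $J\le\varepsilon\lambda K$.

By (T), the shortest paths of a segment's steps form a tree. These trees have at most $JL\le2\varepsilon\lambda N$ edges in total. We decompose each tree as follows.

- Its *stops* are the sites where the segment serves customers. Every leaf is a stop.
- Cutting at all stops and at all vertices of degree at least three divides it into paths, called *chains*.
- A chain consists of consecutive runs along lines. Its first run is a *part*, and so is its last run. The runs between them, if any, together form one more part, called a *link*.

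By (T), a line used in a link is used nowhere else in that tree. The interval of every other line used by the tree is an *ordinary strand*, whose length is its number of edges. We also regard each link as a *strand*. If its runs have $l_1,\dots,l_r$ edges, its length is $(\sum_il_i^2)^{1/2}$.

Let $l_P$ be the length of strand $P$. Let $m_\rho$ be the total length, over all segments, of the strands with $l_P\le\rho$.

**Proposition 8** *Under these assumptions, $m_A\ge N/16$.*

**Proof.** Call an ordinary strand *long* if its length exceeds $A$. The blocks of its line that meet a long strand $P$ have total size at most $4l_P$. Together, these blocks have size at most $8\varepsilon\lambda N\le\lambda N/20$. By Proposition 7, at least $N/2$ sites contain a customer that is not owned by the line of any long strand through that site. Choose one such customer at each of these sites, and consider the segment serving it.

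At most $J\le N/8$ chosen customers belong to segments whose tree is a single site.

Suppose that at least $N/4$ chosen customers lie on long strands of their segments. Assign each to one such strand, and let $n_P$ be the number assigned to $P$. If $P$ lies over $\ell$, these customers belong to $Z_\ell$. There are at most $\lambda N/A$ long strands, so

$$R_S\ge\frac{4\sum_Pn_P^2}{|U|^2\Delta L}\ge\frac{NA}{4\lambda|U|^2\Delta L}=\frac{A}{8\lambda|U|^2\Delta}\,K .$$

This contradicts (7) for large $\lambda$.

Thus at least $N/8$ chosen sites lie on ordinary strands of length at most $A$. Each accounts for a distinct half-edge of such a strand. □

### 4.3 Worst-case bound analysis

Let $\rho$ range over the powers of two in $[A,\sqrt L]$, and put

$$w_\rho=\rho J+\sum_P\min\{\rho,\ l_P^2/\rho\}.$$

**Proposition 9** *There are absolute constants $c_1,c_2>0$ such that*

$$L\,R_S\ge c_1\sum_\rho\frac{m_\rho^2}{w_\rho}-c_2\lambda\sum_Pl_P .$$

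**Proof.** Consider one segment and its tree.

*Step 1: reduction to level crossings.* We claim that the chains can be assigned to steps that traverse them, with at most two chains per step. Deleting any $k$ chains leaves $k+1$ components, arranged in a tree. A component without a stop has degree at least three in that tree, so at most $(k-1)/2$ components have no stop. The segment visits all the others, so at least $k/2$ steps traverse a deleted chain. Hall's theorem proves the claim. The $d_\omega$-length of the segment is therefore at least one sixth of the number of parts containing a marked edge.

With probability at least $1/2$ over $\zeta$, no residue wraps around on an edge of the tree. Condition on such a $\zeta$. Regard each strand $P$ as an interval of length $l_P$, and interpolate $\psi$ linearly between its ends. The slope has the form $\sigma_PZ_P$, where $Z_P$ is standard normal and $\sigma_P\in[0,1]$.

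For an ordinary strand, $\sigma_P$ is a fair bit. For a link, $\sigma_P^2$ is the fraction of $\sum_il_i^2$ contributed by runs of nonzero speed. In both cases $\mathbb E\sigma_P\ge\mathbb E\sigma_P^2=1/2$. By (T), all the $\sigma_P$ and $Z_P$ can be taken independent.

Call $P$ *regular* if $1/8\le|Z_P|\le8$. This fails with probability at most $1/8$. Let $\chi(z)$ count the regular strands of length at most $\sqrt L$ whose image under $\psi$ contains $z$. Each part of such a strand has an image shorter than $L$, and contains a marked edge if that image meets $h+L\mathbb Z$. The segment's $d_\omega$-length is thus at least $\frac16\sum_{j\in\mathbb Z}\chi(h+jL)$. Averaging over $h$ and removing the conditioning gives

$$\mathbb E\big[d_\omega(\text{segment})^2\big]\ge\frac1{72L}\,\mathbb E\int_{\mathbb R}\chi^2 ,\tag{8}$$

where the right side is computed without wrapping.

*Step 2: a Gaussian estimate.* For a random function $u$ on the tree, define the positive semidefinite form

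$$\mathcal Q(u)=\mathbb E\iint u(x)u(x')\,e^{-(\psi(x)-\psi(x'))^2/2}\,\mathrm dx\,\mathrm dx'.$$

Let $u=\sigma_P$ on strands of length at most $\sqrt L$, and $u=0$ elsewhere. Let $u'$ be the restriction of $u$ to the irregular strands.

The measure $\chi(z)\,\mathrm dz$ is the image under $\psi$ of $\sigma_P|Z_P|\,\mathrm dx$ on the counted strands. Convolving $\chi$ with the normal density of variance $1/2$ cannot increase its $L^2$ norm. Since $|Z_P|\ge1/8$ on those strands, we obtain $\mathbb E\int\chi^2=\Omega(\mathcal Q(u-u'))$.

Given all the $\sigma_P$, the difference $\psi(x)-\psi(x')$ is centered normal, with some variance $\tau=\tau(x,x')$. For standard normal $Z$ and real $a$,

$$\mathbb E\,e^{-(a+\sqrt\tau Z)^2/2}\le(1+\tau)^{-1/2},$$

with equality when $a=0$.

If $x,x'$ lie on different strands, one of these two strands contributes at most $\tau/2$ to the variance. Condition on its $Z_P$. It follows that the pair contributes to $\mathcal Q(u')$ at most $\sqrt2/8<1/4$ times its contribution to $\mathcal Q(u)$. If they lie on the same strand at distance $r$, they contribute at most $\sigma_P^2(1+\sigma_P^2r^2)^{-1/2}\le(1+r^2)^{-1/2}$. Hence

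$$\mathcal Q(u')\le\mathcal Q(u)/4+O(\lambda)\sum_Pl_P ,$$

with the sum taken over this tree. Since $\mathcal Q(u-u')\ge\mathcal Q(u)/2-\mathcal Q(u')$, we get

$$\mathbb E\int\chi^2\ge\Omega(\mathcal Q(u))-O(\lambda)\sum_Pl_P .\tag{9}$$

*Step 3: summing over scales.* We have $\sum_\rho\rho^{-1}e^{-\tau/\rho^2}=O((1+\tau)^{-1/2})$. Therefore

$$\mathcal Q(u)=\Omega\Big(\sum_\rho\frac1\rho\iint\mathbb E\big[u(x)u(x')e^{-\tau/\rho^2}\big]\,\mathrm dx\,\mathrm dx'\Big).\tag{10}$$

Root the tree at a stop. Choose one strand through the root as the top strand, and make the other strands through the root its children. The parent of any other strand is the next strand on its way to the root. A link has at most one child, because nothing is attached to its interior and its ends have degree two.

Fix $\rho$ and put $\theta_P=\mathbb E\exp(-\sigma_P^2l_P^2/\rho^2)$. Then $1-\theta_P\le\min\{1,l_P^2/\rho^2\}$, and $\theta_P\ge1/2$ for ordinary strands. Independently retain the connection of each strand $P$ to its parent with probability $\theta_P$.

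Let $x,x'$ lie on strands of length at most $\rho$. By independence, the expectation in (10) is at least $(2e)^{-2}\prod\theta_P$, where the product runs over the strands strictly between them in the rooted tree of strands. The probability that their strands remain connected is the product of $\theta_P$ over the whole path except its highest strand. If the highest strand is strictly between them, it has two children, so it is ordinary and $\theta_P\ge1/2$. In all cases, the expectation is at least a constant times the probability of remaining connected.

Now take all segments together. The expected number of components is at most $J+\sum_P(1-\theta_P)\le w_\rho/\rho$. The strands of length at most $\rho$ distribute total length $m_\rho$ among these components. By the Cauchy–Schwarz and Jensen inequalities, the double integrals in (10) sum to $\Omega(m_\rho^2\rho/w_\rho)$.

The squared length of a route is at least the sum of the squared lengths of its segments. Combining (8), (9) and (10) proves the proposition. □

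**Proof of Theorem 2.** We first refute (7). Put $m=N/16$. By Proposition 8,

$$m\le m_\rho\le\sum_Pl_P\le2\varepsilon\lambda N\le\lambda m .$$

Group the $10\lambda+1$ scales by the integer $k\ge0$ for which $2^km\le m_\rho<2^{k+1}m$. Since $\sum_k2^{-k/2}<4$, some group has more than $2\lambda2^{-k/2}$ scales. For this group $2^k\le\lambda$, so it has more than $2\sqrt\lambda$ scales.

Let $\rho^*$ be its largest scale and $\mathcal K$ its lower half, rounded up. Then $|\mathcal K|\ge\lambda2^{-k/2}$, and every $\rho\in\mathcal K$ is at most $\rho^*2^{-\lfloor\sqrt\lambda\rfloor}$. For large $\lambda$, the contributions to $\sum_{\rho\in\mathcal K}w_\rho$ are bounded as follows.

- A strand with $l_P\le\rho^*$ contributes at most $4l_P$. These strands give at most $8\cdot2^km$.
- There are at most $\lambda m/\rho^*$ longer strands, each contributing at most $2\rho^*2^{-\lfloor\sqrt\lambda\rfloor}$. They give at most $m$.
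- The terms $\rho J$ give at most $2\sqrt L\,J\le m$.

By Cauchy–Schwarz,

$$\sum_{\rho\in\mathcal K}\frac{m_\rho^2}{w_\rho}\ge\frac{(2^km)^2|\mathcal K|^2}{10\cdot2^km}\ge\frac{\lambda^2N}{160}.$$

Proposition 9 now yields $R_S\ge(c_1/320-c_2\varepsilon)\lambda^2K$. This contradicts (7) if $\varepsilon$ is small enough. Thus positive instances have $\min R_S\le35K$, while negative instances have $\min R_S>\varepsilon^2\lambda^2K$ with probability at least $9/10$.

It remains to realize $S$ as a covariance matrix, up to a constant factor. The metric $d_\omega$ is determined by the marks on the edges of $Y$, and $Y$ depends only on $\lambda$. So $S=\sum_j\pi_jd_jd_j^T$, where the number of terms and the weights $\pi_j>0$ depend only on $\lambda$. Replace each weight by a fixed rational within a factor of two. All terms of $R_S$ are nonnegative, so its values change by at most that factor.

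Let the $\xi_j$ be independent, equal to $\Theta$ with probability $\pi_j/\Theta^2$ and to $0$ otherwise, and set $t=\sum_j\xi_jd_j$. Then $\mathbb E\xi_j=\pi_j/\Theta$, and $\operatorname{Var}\xi_j\in[\pi_j/2,\pi_j]$ for large $\Theta$. A polynomially large $\Theta$ ensures $(1-\alpha)M(x)\le\alpha$ for every solution.

The optimal values of $\mathrm P_q$ in the two cases therefore differ by a factor $\Omega(\lambda^{2/q})$. For fixed $\lambda$, the reduction runs in randomized polynomial time. □

## 5 Conclusions

For unit demands and fixed $\alpha$, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio in terms of the capacity is $\Theta(\log Q)$ for $\mathrm P_2$ under (A), and $\Theta(\log^2Q)$ for $\mathrm P_1$ under (B). Correlation thus rules out the constant ratios of deterministic routing. The loss is nevertheless only polylogarithmic, however many principal components the covariance matrix has.

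We have not optimized the constants or tested the algorithm computationally. The lower bound is proved for each large fixed capacity bound, so the optimal dependence on $n$ alone remains open. The optimal dependence on the rank and the case of asymmetric travel times are also open.
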